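# A Short Proof of the Regret Bounds for Predicting Noisy Individual Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor observes an individual binary sequence through a memoryless channel and is judged against the clean bits. Weissman and Merhav showed that a bound on its regret under an unbiased estimate of the loss carries over to its true regret in three senses: in expectation, almost surely, and with exponentially high probability. A short, self-contained proof of all three statements is given. The regret is written as a single noise-driven sum per expert, and one ruin estimate, proved by induction, replaces the two martingale theorems quoted in the original proof. The almost-sure constant is halved, the large deviations exponent is multiplied by four, and the almost-sure bound extends to unbounded noise.

## 1 Introduction

Suppose that an arbitrary binary sequence $x_1,x_2,\ldots$ is to be predicted one bit at a time, and that only noisy observations $y_1,\ldots,y_{t-1}$ are available when $x_t$ is predicted. The predictor competes with a class of $N$ experts who see the same observations. Its *regret* is its cumulative loss on the clean sequence minus that of the best expert. Since the clean bits are never revealed, the predictor cannot compute either loss.

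Weissman and Merhav [13] proposed to compete in terms of unbiased estimates of the losses. Their main result, Theorems 4–6 of [13], is that this suffices to control the true regret. Related work treats finite-state predictability [14], filtering [15], and online learning with noisy feedback [10].

The proof in [13], which is the only one of the full result known to us, estimates the loss of every competitor separately. Each estimation error is split into two martingales, giving $2(N+1)$ in all. These are bounded by quoting Stout's law of the iterated logarithm [11] and de la Peña's inequality [4]. The regret is then reassembled from three pieces, once for the almost-sure bound and once for the large deviations bound.

Two observations remove most of this work. First, only differences of losses matter, and each difference is affine in the unknown bits. One sum per expert, bounded on one side, is therefore enough. Second, the almost-sure and large deviations bounds follow from the same estimate, which says that such a sum is unlikely ever to cross a straight line. One line gives the large deviations bound, and a sequence of lines gives the iterated logarithm. Because the observations are independent, the estimate follows by fixing $y_1$ and using induction. The only theorems needed are Fubini–Tonelli and the first Borel–Cantelli lemma.

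The contribution is this reduction, and the probabilistic ingredients are not new. Line-crossing inequalities appear in [1], [4] and, in great generality, in Howard et al. [6], whose results include our Lemma 1. The induction is the classical proof of Lundberg's ruin inequality (cf. [9]). Obtaining an iterated logarithm from a sequence of lines goes back at least to Darling and Robbins [3] and is developed in [7]. Concentrating a difference of losses is familiar in online learning (cf. [8]). Quoting [6] and [7] in the original proof would only change which theorems carry the work. Here their supermartingales, variance processes and general boundary theorems are not needed.

Section 2, together with Appendix A, contains the entire proof. Sections 3 and 4 illustrate the improved bounds for binary and for additive noise.

## 2 The Main Results for a General Channel

Fix $x\in\{0,1\}^\infty$. The observations $y_1,y_2,\ldots$ are independent and take values in a measurable space $A$. A function $h:A\to\mathbb R$ satisfies $Eh(y_t)=x_t$, so that the errors
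$$\xi_t=h(y_t)-x_t$$
are independent with mean zero. A predictor or expert $F$ is a sequence of maps $F_t:A^{t-1}\to[0,1]$, and we write $F_t$ for $F_t(y^{t-1})$. All maps are measurable.

Let $L_0(z),L_1(z)\ge0$ be the losses of the prediction $z$ on the outcomes $0$ and $1$. They may be unbounded, but are finite at the predictions made, so that the estimator below is defined. For real $u$, put
$$\ell(u,z)=L_0(z)+uD(z),\qquad D=L_1-L_0. \tag{1}$$
The true and estimated cumulative losses of [13] are
$$L_F^n=\sum_{t=1}^n\ell(x_t,F_t),\qquad \hat L_F^n=\sum_{t=1}^n\ell(h(y_t),F_t). \tag{2}$$

Let $\mathcal F$ be a class of $N\le\infty$ experts. As in [13], the standing hypothesis is that the predictor $P$ satisfies
$$\hat L_P^n-\inf_{F\in\mathcal F}\hat L_F^n\le g_n \quad\text{for all } n \text{ and } y^n, \tag{3}$$
for some functions $g_n=g_n(y^n)$. Its true regret is $R_n=L_P^n-\inf_{F\in\mathcal F}L_F^n$.

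By (1), $\hat L_F^n=L_F^n+\sum_{t\le n}D(F_t)\xi_t$, and likewise for $P$. Subtracting and using (3) gives, for every $F\in\mathcal F$,
$$L_P^n-L_F^n\le g_n+M_n^F,\qquad M_n^F=\sum_{t=1}^n\big[D(F_t)-D(P_t)\big]\xi_t. \tag{4}$$
The coefficient of $\xi_t$ depends only on $y^{t-1}$.

Two of the three theorems use the following moment condition: for some $\beta,c>0$,
$$E|\xi_t|^k\le\frac{k!}{2}\,\beta^2c^{k-2}\qquad\text{for all } t\ge1 \text{ and all integers } k\ge2. \tag{5}$$
They rest on a single lemma, which is proved in Appendix A.

**Lemma 1** *Assume (5), and let $S_n=\sum_{t=1}^n\theta_t(y^{t-1})\xi_t$, where $|\theta_t|\le1$. Then for all $a,b>0$,*
$$\Pr\{S_n\ge a+bn\text{ for some }n\}\le\exp\Big\{-\frac{2ab}{\beta^2+2cb}\Big\}. \tag{6}$$

Suppose that (5) holds, $N<\infty$, and $L_0,L_1\le B$ for some $B>0$. Then $|D|\le B$, so the lemma applies to each $M_n^F/(2B)$. By (4) and the union bound,
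$$\Pr\{R_n-g_n\ge2B(a+bn)\text{ for some }n\}\le N\exp\Big\{-\frac{2ab}{\beta^2+2cb}\Big\}. \tag{7}$$

We begin with the expected loss, for which (4) alone suffices.

**Theorem 2** *For any class $\mathcal F$, any $P$ satisfying (3), and all $n$,*
$$EL_P^n-\inf_{F\in\mathcal F}EL_F^n\le Eg_n, \tag{8}$$
*whenever both sides are defined.*

*Proof:* We may assume $Eg_n^+<\infty$ and consider only experts with $EL_F^n<\infty$. By (4), $M_n^F$ is then bounded below by the integrable function $-L_F^n-g_n^+$. Its expectation can therefore be computed by integrating over $y_n,y_{n-1},\ldots,y_1$ in turn. Each integration deletes the last remaining term, so $EM_n^F=0$. Now take expectations in (4). □

The next theorem concerns almost-sure performance.

**Theorem 3** *Let $P$ satisfy (3), with $N<\infty$ and $L_0,L_1\le B$. If (5) holds, then almost surely*
$$\limsup_{n\to\infty}\frac{R_n-g_n}{\sqrt{n\ln\ln n}}\le2\sqrt2\,B\beta. \tag{9}$$
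*In particular, if $|h(y_t)|\le C$ almost surely for all $t$, then almost surely*
$$\limsup_{n\to\infty}\frac{R_n}{\sqrt{n\ln\ln n}}\le2\sqrt2\,BC+\limsup_{n\to\infty}\frac{g_n}{\sqrt{n\ln\ln n}}. \tag{10}$$

*Proof:* Fix $q>1$. For $k\ge2$, apply (7) with
$$a_k=q^{k+1}s_k,\qquad b_k=q^{-k}s_k,\qquad s_k=\beta\sqrt{(\ln k)/2}.$$
Since $2a_kb_k=q\beta^2\ln k$ and $b_k\to0$, the bounds are $Nk^{-q+o(1)}$, which is summable. By Borel–Cantelli, almost surely only finitely many of these lines are ever reached.

Given $n$, choose $k$ with $q^k\le\sqrt n<q^{k+1}$. Both $a_k$ and $b_kn$ are at most $qs_k\sqrt n$. Hence, for all large $n$,
$$R_n-g_n<4Bqs_k\sqrt n=2\sqrt2\,qB\beta\sqrt{n\ln k}.$$
As $\ln k\sim\ln\ln n$, letting $q\downarrow1$ along a sequence proves (9).

If $|h(y_t)|\le C$, then $E\xi_t^2\le C^2$ and $|\xi_t|\le2C$. Thus (5) holds with $\beta=C$ and $c=2C$, and (10) follows. □

Finally, a single line gives the large deviations bound.

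**Theorem 4** *Let $P$ satisfy (3), let $L_0,L_1\le B$, and assume (5). Then for all $n$, $\varepsilon>0$ and $0\le\alpha<1/2$,*
$$\Pr\{R_n\ge\varepsilon n\}\le N\exp\Big\{-\frac{n\alpha^2\varepsilon^2}{2B^2(\beta^2+c\alpha\varepsilon/B)}\Big\}+\Pr\{g_n\ge(1-2\alpha)\varepsilon n\}. \tag{11}$$

*Proof:* The claim is trivial if $\alpha=0$ or $N=\infty$. Otherwise take $b=\alpha\varepsilon/(2B)$ and $a=bn$. If $R_n\ge\varepsilon n$ and $g_n<(1-2\alpha)\varepsilon n$, then $R_n-g_n>2\alpha\varepsilon n=2B(a+bn)$. Now apply (7). □

### A. Comparison with the Original Statements

Theorem 2 is Theorem 4 of [13]. Inequality (10) is Theorem 5 of [13], with $2\sqrt2$ in place of $4\sqrt2$.

Theorem 6 of [13] assumes $E\xi_t^2\le\beta^2$ and $E|\xi_t|^k\le\frac{k!}{2}E\xi_t^2\,c^{k-2}$ for $k>2$, which together imply (5). Its conclusion is (11) with the prefactor $2(N+1)$ in place of $N$ and a quarter of the exponent.

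In the degenerate cases $\beta=0$ or $C=0$, every $\xi_t$ vanishes almost surely, and (4) gives $R_n\le g_n$ directly. All three original theorems therefore follow in full.

The constant in (9) cannot be lowered. Take $x\equiv0$, $h(y)=y$, and $y_t=\pm\beta$ with equal probabilities. Let the loss be $B|x_t-z|$, let $P\equiv1$, let the only expert be $F\equiv0$, and put $g_n=\hat L_P^n-\hat L_F^n$. Then $R_n-g_n=2B\sum_{t\le n}y_t$, and the classical law of the iterated logarithm for coin tossing gives equality in (9).

## 3 Binary Valued Noise

This section and the next are illustrations and play no part in the proof above. To keep them independent of [13], we record a predictor that meets (3).

Call the loss *regular* if $L_0$ and $L_1$ are continuous and convex with values in $[0,B]$, with $L_0$ nondecreasing and $L_1$ nonincreasing. The absolute, square and Hellinger losses are regular. The following lemma, proved in Appendix B, combines the standard analysis of exponential weights [2] with a substitution rule in the spirit of Vovk [12].

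**Lemma 5** *For a regular loss and $2\le N<\infty$, there is a predictor, depending on the channel only through $h$, that satisfies (3) with*
$$g_n=B\sqrt{\ln N}\Big(\sqrt n+\frac18\sum_{t=1}^n\frac{\rho_t^2}{\sqrt t}\Big),\qquad\rho_t=|h(y_t)|+|1-h(y_t)|. \tag{12}$$

Consider the binary symmetric channel with crossover probability $0<p<1/2$, and let $h(y)=(y-p)/(1-2p)$. Put
$$\beta^2=\frac{p(1-p)}{(1-2p)^2},\qquad c=\frac{1-p}{1-2p}.$$
Then $E\xi_t^2=\beta^2$ and $|\xi_t|\le c$, so (5) holds. Also $\rho_t=1/(1-2p)$, so the bound (12) is deterministic and $O(\sqrt n)$.

**Corollary 6** *For this channel, let $N<\infty$ and $L_0,L_1\le B$, and let $P$ satisfy (3) with a deterministic $g_n=O(\sqrt n)$. Then almost surely*
$$\limsup_{n\to\infty}\frac{R_n}{\sqrt{n\ln\ln n}}\le\frac{2\sqrt2\,B\sqrt{p(1-p)}}{1-2p},$$
*and for every $\varepsilon>0$,*
$$\limsup_{n\to\infty}\frac1n\ln\max_{x^n}\Pr\{R_n\ge\varepsilon n\}\le-\frac{\varepsilon^2}{8B^2\beta^2+4Bc\varepsilon}.$$

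Note that as $p\to0$, the almost-sure constant tends to $0$ and the exponent tends to $\varepsilon/(4B)$. In Corollaries 10 and 11 of [13], the corresponding limits are $4\sqrt2B$ and $0$.

*Proof:* The first bound follows from (9). For fixed $\alpha<1/2$, the last term of (11) vanishes for large $n$. Letting $\alpha\uparrow1/2$ gives the second bound. □

## 4 Real Valued Additive Noise

Now let $y_t=x_t+r_t$, where the $r_t$ are independent with mean zero and their laws may vary arbitrarily with $t$. Take $h(y)=y$, so that $\xi_t=r_t$. Condition (5) holds with $c=\beta$ if $|r_t|\le\beta$. It also holds with $c=\beta$ for Gaussian noise of variance at most $\beta^2$, since then $E|r_t|^k\le(k-1)!!\,\beta^k$.

**Corollary 7** *For a regular loss and $2\le N<\infty$, let $P$ be the predictor of Lemma 5. Under every additive noise satisfying (5), almost surely*
$$\limsup_{n\to\infty}\frac{R_n}{\sqrt{n\ln\ln n}}\le2\sqrt2\,B\beta.$$

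Note that $P$ does not depend on the law of the noise, so it is twofold universal in the sense of [13]. The corresponding result there, Corollary 34, assumes bounded noise.

*Proof:* The variables $\rho_t^2\le(1+2|r_t|)^2$ are independent, with bounded means and variances. Thus $G_n=\sum_{t\le n}\rho_t^2/\sqrt t$ has mean $O(\sqrt n)$ and variance $O(\ln n)$. Chebyshev's inequality and Borel–Cantelli give $G_n=O(\sqrt n)$ almost surely along $n=2^j$, and hence along all $n$ by monotonicity. So $g_n=O(\sqrt n)$ almost surely, and (9) applies. □

## 5 Conclusion

The true regret against an expert differs from the estimated regret by one sum of noise terms. That sum has mean zero, which gives the bound in expectation. It is unlikely to cross a straight line, which gives the other two bounds, with better constants than those obtained by estimating each loss separately.

## Appendix A

*Proof of Lemma 1:* Put $\lambda=2b/(\beta^2+2cb)$, so that $c\lambda<1$. For any constant $|\theta|\le1$, the exponential series, $E\xi_t=0$ and (5) give
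$$Ee^{\lambda\theta\xi_t}\le1+\frac{\lambda^2\beta^2}{2}\sum_{j\ge0}(c\lambda)^j=1+\lambda b\le e^{\lambda b}. \tag{A.1}$$

Set $S_0=0$. We show by induction on $m$ that
$$\Pr\{S_n\ge a+bn\text{ for some }0\le n\le m\}\le e^{-\lambda a} \tag{A.2}$$
for all real $a$ and all sums satisfying the hypotheses of the lemma with these $\beta$ and $c$.

If $a\le0$, the right side is at least $1$. If $a>0$, there is no crossing at $n=0$, which settles the case $m=0$.

For $a>0$ and $m\ge1$, fix $y_1$. Then $S'_j=S_{j+1}-S_1$ is a sum of the same kind in the independent observations $y_2,y_3,\ldots$. The event in (A.2) becomes
$$S'_j\ge(a+b-\theta_1\xi_1)+bj\quad\text{for some }0\le j\le m-1.$$
Apply the induction hypothesis and integrate over $y_1$. Since $\theta_1$ is a constant, (A.1) bounds the probability by
$$Ee^{-\lambda(a+b-\theta_1\xi_1)}\le e^{-\lambda a}.$$
This proves (A.2), and letting $m\to\infty$ gives (6). □

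## Appendix B

*Proof of Lemma 5:* Let $\eta_t=B^{-1}\sqrt{(\ln N)/t}$. At time $t$, give the experts probability weights $v_F\propto\exp(-\eta_t\hat L_F^{t-1})$. Let $P_t$ be the least $z\in[0,1]$ with $D(z)=\sum_Fv_FD(F_t)$, which exists by continuity.

By (1), the difference $\ell(u,P_t)-\sum_Fv_F\ell(u,F_t)$ does not depend on $u$. Evaluate it at $u=0$ if $P_t\le\sum_Fv_FF_t$, and at $u=1$ otherwise. In either case, monotonicity and Jensen's inequality show that it is at most $0$.

Hoeffding's lemma [5] states that $EX\le-\eta^{-1}\ln Ee^{-\eta X}+\eta w^2/8$ whenever $\eta>0$ and $X$ lies in an interval of length $w$. The values $\ell(h(y_t),F_t)$ lie in an interval of length $B\rho_t$. Writing
$$\Phi_t(\eta)=-\frac1\eta\ln\Big(\frac1N\sum_Fe^{-\eta\hat L_F^t}\Big),$$
we obtain
$$\ell(h(y_t),P_t)\le\sum_Fv_F\,\ell(h(y_t),F_t)\le\Phi_t(\eta_t)-\Phi_{t-1}(\eta_t)+\frac{\eta_tB^2\rho_t^2}{8}.$$
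By the power mean inequality, $\Phi_t(\eta)$ is nonincreasing in $\eta$, so $\Phi_t(\eta_t)\le\Phi_t(\eta_{t+1})$. Sum over $t\le n$, and use $\Phi_0=0$ and $\Phi_n(\eta_n)\le\min_F\hat L_F^n+(\ln N)/\eta_n$. This gives (12). □

## References

[1] D. Blackwell, "Large Deviations for Martingales," in *Festschrift for Lucien Le Cam*, Springer, 1997.

[2] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*, Cambridge University Press, 2006.

[3] D. A. Darling and H. Robbins, "Iterated Logarithm Inequalities," *Proc. Nat. Acad. Sci. USA*, vol. 57, 1967.

[4] V. H. de la Peña, "A General Class of Exponential Inequalities for Martingales and Ratios," *Ann. Probab.*, vol. 27, pp. 537–564, 1999.

[5] W. Hoeffding, "Probability Inequalities for Sums of Bounded Random Variables," *J. Amer. Statist. Assoc.*, vol. 58, pp. 13–30, 1963.

[6] S. R. Howard, A. Ramdas, J. McAuliffe, and J. Sekhon, "Time-Uniform Chernoff Bounds via Nonnegative Supermartingales," *Probab. Surveys*, vol. 17, 2020. arXiv:1808.03204.

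[7] S. R. Howard, A. Ramdas, J. McAuliffe, and J. Sekhon, "Time-Uniform, Nonparametric, Nonasymptotic Confidence Sequences," *Ann. Statist.*, vol. 49, 2021. arXiv:1810.08240.

[8] S. M. Kakade and A. Tewari, "On the Generalization Ability of Online Strongly Convex Programming Algorithms," *Advances in Neural Information Processing Systems 21*, 2008.

[9] S. A. Klugman, H. H. Panjer, and G. E. Willmot, *Loss Models: From Data to Decisions*, Wiley, 1998.

[10] A. Resler and Y. Mansour, "Adversarial Online Learning with Noise," arXiv:1810.09346, 2018.

[11] W. F. Stout, "A Martingale Analogue of Kolmogorov's Law of the Iterated Logarithm," *Z. Wahrsch. Verw. Gebiete*, vol. 15, pp. 279–290, 1970.

[12] V. Vovk, "Aggregating Strategies," *Proc. 3rd Annu. Workshop on Computational Learning Theory*, pp. 371–383, 1990.

[13] T. Weissman and N. Merhav, "Universal Prediction of Individual Binary Sequences in the Presence of Noise," *IEEE Trans. Inform. Theory*, vol. 47, 2001. Statement numbers refer to the manuscript of November 4, 1999.

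[14] T. Weissman, N. Merhav, and A. Somekh-Baruch, "Twofold Universal Prediction Schemes for Achieving the Finite-State Predictability of a Noisy Individual Binary Sequence," *IEEE Trans. Inform. Theory*, vol. 47, 2001.

[15] T. Weissman, E. Ordentlich, M. J. Weinberger, A. Somekh-Baruch, and N. Merhav, "Universal Filtering via Prediction," *IEEE Trans. Inform. Theory*, vol. 53, 2007.
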